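\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Snap}{\mathcal{S}}
\newcommand{\Acc}{\widetilde{\mathcal{S}}}
\newcommand{\Kept}{\mathcal{K}}
\newcommand{\Rest}{\mathcal{R}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\POD}{\operatorname{POD}}
\newcommand{\MPOD}{\overline{\operatorname{POD}}}
\newcommand{\HAPOD}{\operatorname{HAPOD}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Error and Mode Bounds for\\
Hierarchical Approximate\\ Proper Orthogonal Decomposition}
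\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The hierarchical approximate proper orthogonal decomposition (HAPOD) compresses
a large set of vectors by small PODs arranged in a tree.
Himpe, Leibner and Rave proved that its squared error is at most the sum of the
squared local tolerances, and that no node returns more modes than a direct POD,
with the same tolerance, of all data below it.
This note gives a proof of both bounds in a few lines.
If the truncated vectors are set aside instead of deleted, the whole algorithm
amounts to multiplying the snapshot matrix from the right by an orthogonal matrix.
Both bounds can be read off from this fact, for all trees, all nonnegative
tolerances and all Hilbert spaces, with the original constants.
\end{abstract}

\section{Introduction}

Approximating many high-dimensional vectors by a subspace of small dimension is
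a basic task in model reduction.
In the least-squares sense it is solved by the Proper Orthogonal Decomposition
(POD), that is, by a truncated singular value decomposition (SVD) of the matrix
of these vectors, the snapshots.

When this matrix is too large, one can compress groups of snapshots separately,
merge the results and compress again.
Himpe, Leibner and Rave \cite{HLR} formulated this procedure for arbitrary trees
under the name Hierarchical Approximate POD (HAPOD).
Their main result consists of an error bound and a mode bound
\cite[Theorems 3.3, 3.4]{HLR}, from which they derive a rule for choosing the
local tolerances \cite[Theorem 3.5]{HLR}.
Their proof follows each snapshot through the successive projections.
It takes three inductions over the tree, one of which establishes an
orthogonality relation by a trace computation.
It is the only proof of both bounds in this generality that we know
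of.\footnote{The same authors have since presented a hierarchical approximate SVD
in a seminar talk (M\"unster, November 2023). Our comparison does not cover the
contents of that talk.}

For balanced trees and fixed truncation ranks, Iwen and Ong \cite{IO} compare
matrices up to a unitary right factor and merge such factors block-diagonally.
We use the same device.
They treat each truncation as an additive perturbation and estimate it by the
triangle and Weyl inequalities, which leads to a constant exponential in the
depth of the tree.
For sequential updates, splitting an orthogonally transformed data matrix into
retained and discarded columns goes back at least to Chahlaoui, Gallivan and
Van Dooren \cite{CGV}; see also \cite{BGV}.
Later error analyses of the sequential case include \cite{FS,Zhang,Staykov}.

Related ideas are standard in matrix sketching.
The analysis of Frequent Directions \cite[Sections 2.1, 3.1]{GLPW} uses that a
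sketch never exceeds the data in any direction and that losses add up when
sketches are merged.
Comparing data and a truncated SVD through their squared distances to an
arbitrary test subspace underlies the coresets of \cite{FSS}.

The theorems below are thus those of \cite{HLR}, and the tools are familiar.
The contribution of this note is to show that one relation,
\[
  \text{snapshots}\ \sim\ \text{output}\ \cup\ \text{everything discarded so far},
\]
where $\sim$ is equality up to an orthogonal right factor, replaces the entire
analysis of the HAPOD.
Apart from the existence of the SVD, all that we use is proved here.

Section~\ref{sc:pod} recalls the POD.
Section~\ref{sc:hapod} states and proves the theorems, and
Section~\ref{sc:compare} compares the argument with the original one.

\section{Proper Orthogonal Decomposition}\label{sc:pod}

Let $V$ be a real Hilbert space. (In the complex case, read ``unitary'' for
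``orthogonal matrix'' and take conjugate transposes.)
We write a finite multiset $\A \subseteq V$, in any order, as a matrix
$[a_1, \ldots, a_m]$ with $m = |\A|$ columns in $V$.
Unions count multiplicities, so they correspond to concatenation.
For a finite-dimensional subspace $X \subseteq V$ with orthogonal projection
$P_X$, put
\[
  \|\A\|_2^2 := \sum_{a \in \A} \|a\|^2, \qquad
  E(\A, X) := \sum_{a \in \A} \|a - P_X a\|^2 .
\]
The error $E(\A,X)$ is additive under unions, and
$0 \leq E(\A,X) \leq \|\A\|_2^2$.

\begin{definition}[Orthogonal equivalence]
We write $\A \sim \B$ if $\A Q = \B$ for a square orthogonal matrix $Q$.
\end{definition}

This is an equivalence relation.
It does not depend on the order of the columns, as permutation matrices are
orthogonal.
Moreover,
\begin{align}
  \A \sim \B,\ \ \A' \sim \B' \quad&\Longrightarrow\quad
     \A \cup \A' \sim \B \cup \B', \label{eq:union}\\
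  \A \sim \B \quad&\Longrightarrow\quad
     |\A| = |\B| \ \text{ and }\ E(\A,X) = E(\B,X) \text{ for all } X.
     \label{eq:invariant}
\end{align}
For \eqref{eq:union}, take $\diag(Q,Q')$.
For \eqref{eq:invariant}, note that $E(\A,X) = \|(1-P_X)\A\|_2^2$ and that an
orthogonal right factor preserves the Frobenius norm $\|\cdot\|_2$.

The SVD of $\A \colon \R^m \to V$ provides an orthogonal matrix $W$ with
\begin{equation}\label{eq:svd}
  \A W = [\sigma_1\varphi_1, \ldots, \sigma_m\varphi_m], \qquad
  \sigma_1 \geq \ldots \geq \sigma_m \geq 0,
\end{equation}
where the modes $\varphi_n$ with $\sigma_n > 0$ are orthonormal.
Where the SVD is not unique, any choice is allowed.

\begin{definition}[POD]\label{def:pod}
For $\varepsilon > 0$, let
$\POD(\A,\varepsilon) := \{(\sigma_n,\varphi_n)\}_{n=1}^N$, where $N \geq 0$ is
minimal with $\sum_{n>N}\sigma_n^2 \leq \varepsilon^2$.
As in \cite{HLR}, tolerance zero leaves the data untouched:
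$\POD(\A,0) := \{(1,a) \mid a \in \A\}$.
\end{definition}

The mode bound will use the classical optimality of the POD, which we recall
with its usual proof.

\begin{theorem}[Schmidt--Eckart--Young]\label{thm:sey}
For $\varepsilon > 0$,
\[
  |\POD(\A,\varepsilon)| = \min\{\dim X \mid E(\A,X) \leq \varepsilon^2\}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:invariant} and \eqref{eq:svd},
$E(\A,X) = \sum_{\sigma_n > 0} \sigma_n^2 (1 - t_n)$ with
$t_n := \|P_X\varphi_n\|^2 \in [0,1]$.
Bessel's inequality gives $\sum t_n \leq \dim X$.
As the $\sigma_n$ are nonincreasing,
$E(\A,X) \geq \sum_{n > \dim X}\sigma_n^2$, with equality if $X$ is spanned by
leading modes.
\end{proof}

\section{Hierarchical Approximate POD (HAPOD)}\label{sc:hapod}

We recall the algorithm in Section~\ref{sc:def}, state the results of \cite{HLR}
in Section~\ref{sc:main} and prove them in Section~\ref{sc:proofs}.
Table~\ref{tab:notation} lists the symbols.

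\begin{table}[ht]\centering
\begin{tabular}{ll@{\qquad}ll}
$\rho$ & root of the tree & $\Acc_\alpha$ & snapshots below $\alpha$\\
$L$ & depth of the tree & $\Snap_\alpha$ & input at $\alpha$\\
$\Ch(\alpha)$ & children of $\alpha$ & $\Kept_\alpha$ & vectors kept at $\alpha$\\
$\varepsilon(\alpha)$ & tolerance at $\alpha$ & $\Rest_\alpha$ & vectors discarded at $\alpha$
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\subsection{Definition of the HAPOD}\label{sc:def}

Fix a finite rooted tree with root $\rho$, and let $\Ch(\alpha)$ be the set of
children of the node $\alpha$.
We write $\gamma < \alpha$ if $\gamma$ is a proper descendant of $\alpha$, and
$\gamma \leq \alpha$ if $\gamma = \alpha$ is also allowed.
Leaves have level $1$, and the level of any other node exceeds the largest level
of its children by one.
The depth $L$ is the level of $\rho$.

\begin{definition}[HAPOD, {\cite[Definition 3.2]{HLR}}]
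Let a finite multiset $\Snap \subseteq V$ be split into possibly empty parts
$\Snap_\alpha$, one for each leaf $\alpha$, and let every node carry a tolerance
$\varepsilon(\alpha) \geq 0$.
From the leaves upwards, set
\[
  \HAPOD(\alpha) := \POD(\Snap_\alpha, \varepsilon(\alpha)), \qquad
  \Kept_\alpha := \{\sigma\varphi \mid (\sigma,\varphi) \in \HAPOD(\alpha)\},
\]
where the input of a non-leaf node is
$\Snap_\alpha := \bigcup_{\beta \in \Ch(\alpha)} \Kept_\beta$.
\end{definition}

Let $X_\alpha := \operatorname{span}\Kept_\alpha$, which is the span of the modes
computed at $\alpha$, and let $P_\alpha := P_{X_\alpha}$.
Let $\Acc_\alpha$ be the union of the $\Snap_\gamma$ over all leaves
$\gamma \leq \alpha$, so that $\Acc_\rho = \Snap$.

\subsection{Main Theorems}\label{sc:main}

The first theorem controls the accuracy of the computed spaces, the second their
size.

\begin{theorem}[{Error bound, \cite[Theorem 3.3]{HLR}}]\label{thm:error}
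For every node $\alpha$,
\[
  \sum_{s \in \Acc_\alpha} \|s - P_\alpha s\|^2
  \leq \sum_{\gamma \leq \alpha} \varepsilon(\gamma)^2 .
\]
\end{theorem}

\begin{theorem}[{Mode bound, \cite[Theorem 3.4]{HLR}}]\label{thm:modes}
For every node $\alpha$,
\[
  |\HAPOD(\alpha)| \leq |\POD(\Acc_\alpha, \varepsilon(\alpha))| .
\]
\end{theorem}

Together they show how to reach a prescribed mean error.
Write $\MPOD(\A,\delta) := \POD(\A, \sqrt{|\A|}\,\delta)$.

\begin{theorem}[{Choice of tolerances, \cite[Theorem 3.5]{HLR}}]\label{thm:mean}
Let $\Snap \neq \emptyset$, $\varepsilon^* > 0$ and $0 \leq \omega \leq 1$.
Choose $\varepsilon(\rho) := \sqrt{|\Snap|}\,\omega\varepsilon^*$ and, for the
nodes $\alpha \neq \rho$,
\[
  \varepsilon(\alpha) := \sqrt{|\Acc_\alpha|}\;\delta,
  \qquad\text{where}\quad
  \delta := \sqrt{\frac{1-\omega^2}{L-1}}\;\varepsilon^* .
\]
Then
\[
  \frac{1}{|\Snap|}\sum_{s \in \Snap}\|s - P_\rho s\|^2 \leq \varepsilon^{*2},
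  \qquad
  |\HAPOD(\rho)| \leq |\MPOD(\Snap, \omega\varepsilon^*)|,
\]
and $|\HAPOD(\alpha)| \leq |\MPOD(\Acc_\alpha,\delta)|$ for all
$\alpha \neq \rho$.
\end{theorem}

\subsection{Proofs of Main Theorems}\label{sc:proofs}

Let $\Rest_\alpha$ consist of the columns $\sigma_n\varphi_n$, $n > N$, that the
POD at $\alpha$ discards, zero columns included.
If $\varepsilon(\alpha) = 0$, then $\Kept_\alpha = \Snap_\alpha$ and we put
$\Rest_\alpha := \emptyset$.
By \eqref{eq:svd} and Definition~\ref{def:pod},
\begin{equation}\label{eq:step}
  \Snap_\alpha \sim \Kept_\alpha \cup \Rest_\alpha,
  \qquad \|\Rest_\alpha\|_2 \leq \varepsilon(\alpha).
\end{equation}

\begin{lemma}\label{lem:main}
For every node $\alpha$,
\begin{equation}\label{eq:main}
  \Acc_\alpha
  \ \sim\ \Snap_\alpha \cup \bigcup_{\gamma < \alpha} \Rest_\gamma
  \ \sim\ \Kept_\alpha \cup \bigcup_{\gamma \leq \alpha} \Rest_\gamma .
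\end{equation}
\end{lemma}

\begin{proof}
The second relation follows from \eqref{eq:step} and \eqref{eq:union}.
The first is an equality at a leaf.
At any other node, induction and \eqref{eq:union} give
\[
  \Acc_\alpha = \bigcup_{\beta \in \Ch(\alpha)} \Acc_\beta
  \ \sim \bigcup_{\beta \in \Ch(\alpha)}
     \Bigl(\Kept_\beta \cup \bigcup_{\gamma \leq \beta} \Rest_\gamma\Bigr)
  = \Snap_\alpha \cup \bigcup_{\gamma < \alpha} \Rest_\gamma . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Apply \eqref{eq:invariant} to the outer terms of \eqref{eq:main}.
Since $\Kept_\alpha$ lies in $X_\alpha$,
\[
  E(\Acc_\alpha, X_\alpha)
  = \sum_{\gamma \leq \alpha} E(\Rest_\gamma, X_\alpha)
  \leq \sum_{\gamma \leq \alpha} \|\Rest_\gamma\|_2^2
  \leq \sum_{\gamma \leq \alpha} \varepsilon(\gamma)^2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modes}]
Applying \eqref{eq:invariant} to the first relation in \eqref{eq:main} gives
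\[
  |\Snap_\alpha| \leq |\Acc_\alpha|
  \qquad\text{and}\qquad
  E(\Snap_\alpha, X) \leq E(\Acc_\alpha, X) \quad\text{for all } X.
\]
For $\varepsilon(\alpha) = 0$, the first inequality is the claim.
For $\varepsilon(\alpha) > 0$, the second shows that every subspace meeting the
tolerance for $\Acc_\alpha$ also meets it for $\Snap_\alpha$, and the claim
follows from Theorem~\ref{thm:sey}.
\end{proof}

The last theorem follows by summing over levels, as in \cite{HLR}.

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
The mode bounds are instances of Theorem~\ref{thm:modes}.
Distinct nodes of the same level have disjoint subtrees, so the numbers
$|\Acc_\gamma|$ sum to at most $|\Snap|$ on each of the $L-1$ levels below the
root.
Hence
$\sum_{\gamma < \rho}\varepsilon(\gamma)^2 \leq |\Snap|(1-\omega^2)\varepsilon^{*2}$,
the sum being empty if $L = 1$.
Add $\varepsilon(\rho)^2 = |\Snap|\omega^2\varepsilon^{*2}$ and apply
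Theorem~\ref{thm:error}.
\end{proof}

\section{Comparison with the Original Proof}\label{sc:compare}

The proof in \cite[Section 3.5]{HLR} recursively defines a mapping of repeatedly
projected snapshots and a cumulative mapping of right singular vectors.
It then proves a factorization lemma, an orthogonality lemma and the error
estimate, each by its own induction.
Section~\ref{sc:proofs} needs neither of these mappings and neither lemma.
Its single induction takes a union over the children and involves no estimate.

The following two remarks are not needed for the theorems.
The first recovers the one by-product of the original proof stated in \cite{HLR},
and the second explains why the orthogonality lemma has disappeared.

\begin{remark}[Low-rank approximation of the snapshot matrix]\label{rem:lowrank}
Order the children of each node and concatenate in this order.
Let $\Lambda_\alpha$ consist of the first $|\Kept_\alpha|$ columns of the matrix
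$W$ in the SVD \eqref{eq:svd} of $\Snap_\alpha$, with $W := 1$ if
$\varepsilon(\alpha) = 0$.
Following \cite{HLR}, put $\widetilde\Lambda_\alpha := \Lambda_\alpha$ at leaves and
$\widetilde\Lambda_\alpha :=
\diag(\widetilde\Lambda_\beta)_{\beta \in \Ch(\alpha)}\,\Lambda_\alpha$
elsewhere.

The proof of Lemma~\ref{lem:main} builds an orthogonal matrix $Q$ with
$\Acc_\alpha Q = [\Kept_\alpha, (\Rest_\gamma)_{\gamma \leq \alpha}]$, whose first
$|\Kept_\alpha|$ columns are $\widetilde\Lambda_\alpha$.
Indeed, $Q = W$ at a leaf.
Elsewhere, by induction, the columns that produce $\Snap_\alpha$ form
$\diag(\widetilde\Lambda_\beta)_\beta$, and step \eqref{eq:step} multiplies them
by $W$.
Therefore
$(\Acc_\alpha - \Kept_\alpha\widetilde\Lambda_\alpha^{\mathsf T})\,Q
= [0, (\Rest_\gamma)_{\gamma \leq \alpha}]$, and
\[
  \|\Acc_\alpha - \Kept_\alpha\widetilde\Lambda_\alpha^{\mathsf T}\|_2^2
  = \sum_{\gamma \leq \alpha}\|\Rest_\gamma\|_2^2
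  \leq \sum_{\gamma \leq \alpha}\varepsilon(\gamma)^2 .
\]
This is the estimate of \cite[Remark 3.8]{HLR}, together with the exact value of
its left-hand side.
\end{remark}

\begin{remark}[The orthogonality lemma]
Let $\alpha$ be a non-leaf node, and let $Q$ now be the matrix built for the first
relation in \eqref{eq:main}.
By \cite[Lemma 3.10]{HLR}, the mapping of projected snapshots used there equals
$M := \Snap_\alpha\diag(\widetilde\Lambda_\beta)_\beta^{\mathsf T}$.
Thus
\[
  MQ = [\Snap_\alpha, 0], \qquad
  (\Acc_\alpha - M)\,Q = [0, (\Rest_\gamma)_{\gamma < \alpha}] .
\]
The orthogonality lemma \cite[Lemma 3.11]{HLR} says that $M$ and
$\Acc_\alpha - M$ are orthogonal in the Frobenius inner product, even after each
is multiplied from the left by an arbitrary bounded operator.
In the basis $Q$, the two matrices occupy disjoint sets of columns.
Once the discarded columns are carried along, the lemma is therefore replaced by
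the additivity of $E$ under unions.
\end{remark}

\section{Conclusion}

Up to an orthogonal right factor, the snapshots below a node of the HAPOD tree
consist of the output of that node and all vectors discarded on the way.
The error bound holds because only the discarded vectors can lie outside the
computed space.
The mode bound holds because the input of a node is a subset of the transformed
snapshots, and a subset is no harder to approximate than the whole.

\end{document}
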